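# Iteration Bounds below $\sqrt n$ for CQSDO with an Order-Preserving Quadratic Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point bounds for general convex quadratic semidefinite optimization (CQSDO) of order $n$ contain the factor $\sqrt n$. We lower this power under a sign condition. Suppose that, on a known subspace of codimension $k$, the constraint matrices vanish, the cost matrix is positive semidefinite, and the quadratic operator takes positive semidefinite values on the semidefinite cone. Then, up to logarithmic factors, $n^{1/5}k^{3/10}$ Newton systems with at most $nk$ unknowns give an $\epsilon$-feasible and $\epsilon$-optimal solution. Every CQSDO problem satisfies the condition with $k=n$. For the nonsingular semidefinite Procrustes problem the bound becomes $\sqrt k$, up to logarithmic factors, where $k$ counts the negative eigenvalues of the unconstrained minimizer. We also solve the centering system, for an order-preserving operator, a positive definite cost and no linear constraints, with a number of linear systems independent of $n$. This last result extends to the matrix Dyson equation.

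**Keywords** Convex quadratic semidefinite optimization, Interior point methods, Positive operators, Complexity of algorithms

**AMS 2010 subject classifications** 90C22, 90C25, 90C51, 90C60.

## 1. Introduction

Write $\mathbf S^n$ for the real symmetric matrices of order $n$, with the inner product $A\bullet B=\operatorname{Tr}(AB)$. We study the CQSDO problem

$$(\mathcal P)\qquad \min_X\Big\{f(X):=C\bullet X+\tfrac12X\bullet\mathcal Q(X)\ \text{ s.t. }\ \mathcal A(X)=b,\ X\succeq0\Big\}.$$

Here $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$, and the linear operator $\mathcal Q$ is self-adjoint and monotone, that is, $X\bullet \mathcal Q(X)\ge0$ on $\mathbf S^n$. Applications are described in [20].

Kernel functions have been used to bring large-update methods for $(\mathcal P)$ close to the small-update bound $O(\sqrt n\log\frac n\epsilon)$ of [1, 22]. Zhang's kernel [23] loses a factor $\log^2n$. Guerra and Achache [12] introduced a parameter into that kernel and reduced the loss to $\log n$. These results leave the power of $n$ unchanged.

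Smaller powers are known for related problems. Vladu [21] obtained $\tilde O(n^{1/3})$ iterations for quadratic optimization over the orthant with a symmetric M-matrix. Song and Zhang [19] obtained $\tilde O(\sqrt m)$ iterations for linear semidefinite optimization. Their bound gives no gain for $(\mathcal P)$ when $\operatorname{rank}\mathcal Q\ge n$, because the usual reformulation adds about $\operatorname{rank}\mathcal Q$ constraints.

In [12] the quadratic term enters the estimates only through monotonicity. The two operators tested there, $\mathcal Q(X)=0$ and $\mathcal Q(X)=X$, have a second property: they preserve the semidefinite order. We call such an operator *positive*. Other operators that are both monotone and positive are

$$\sum_jU_jXU_j\quad(U_j\succeq0),\qquad \sum_j(B_j\bullet X)B_j\quad(B_j\succeq0),\qquad H\circ X\quad(H\succeq0,\ H_{ij}\ge0).$$

In this paper we show that positivity can lower the power of $n$. Partition all matrices into $2\times2$ blocks, with leading block of order $k$, where $1\le k\le n$. Our condition is that, in a known orthonormal basis,

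$$(\mathrm A_k)\qquad C_{22}\succeq0,\qquad (A_i)_{22}=0\ \text{ for all }i,\qquad \mathcal Q(X)_{22}\succeq0\ \text{ for all }X\succeq0 .$$

For $k=n$ the condition is empty. If $m=0$ and $\mathcal Q$ is positive, it holds as soon as $k$ is at least the number of negative eigenvalues of $C$.

Let $s\ge1$ be a known bound for the rank of $\mathcal Q(xx^\top)_{22}$ over all $x\in\mathbf R^n$. The value $s=n$ is always allowed. Put $\rho=\min\{s,n/k\}$.

**Theorem 1.1.** *Suppose that $(\mathcal P)$ satisfies $(\mathrm A_k)$ and has an optimal solution $X^*$. Let $0<\epsilon\le1$, and let $T\ge2$ be a known upper bound for $n$, $1/\epsilon$ and the norms of $X^*,C,b,\mathcal A,\mathcal Q$. Then a matrix $X\succeq0$ with*

$$\|\mathcal A(X)-b\|\le\epsilon,\qquad f(X)\le f(X^*)+\epsilon$$

*can be computed by solving*

$$O\big(\sqrt k\,\rho^{1/5}\log(2\rho)\log T\big)\ \le\ O\Big(n^{1/5}k^{3/10}\log\frac{2n}k\,\log T\Big)$$

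*positive definite Newton systems, each with at most $nk$ unknowns. The preprocessing uses $O(\log^2T)$ evaluations of $\mathcal Q,\mathcal A,\mathcal A^*$ and spectral decompositions of order at most $n$.*

This bound is never larger than $O(\sqrt n\log T)$. It is smaller by a power of $n$ when $k\le n^{1-\delta}$ for a fixed $\delta>0$. No strict complementarity, spectral gap or bounded condition number is assumed. General equality constraints may force $k$ to be close to $n$, and then no power of $n$ is gained.

Table 1 compares the bounds. In its first three rows $L=\log(n/\epsilon)$, a well-centered feasible start is assumed, and the iterates are feasible. In the other rows $L=\log T$, with $T$ and the output as in the statement cited.

| Problem class | Number of Newton systems | Reference |
|---|---|---|
| CQSDO, large updates | $O(\sqrt n\,L\log^2 n)$ | [23] |
| CQSDO, large updates | $O(\sqrt n\,L\log n)$ | [12, 22] |
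| CQSDO, small updates | $O(\sqrt n\,L)$ | [1, 22] |
| CQSDO with $(\mathrm A_k)$ | $O(n^{1/5}k^{3/10}L\log(2n/k))$ | Theorem 1.1 |
| $m=0$, $\mathcal Q(X)=\sum_{j=1}^sU_jXU_j$, $U_j\succeq0$, optimal rank $r$ | $O(\sqrt r\,s^{7/10}L\log 2s)$ | Corollary 5.1 |
| Nonsingular Procrustes problem, unconstrained minimizer with $k$ negative eigenvalues | $O(\sqrt k\,L^{6/5}\log (2+L))$ | Corollary 5.3 |

Table 1. Iteration bounds for CQSDO.

If $m=0$ and $C\succ0$, then $X=0$ is optimal, but the centering system $X(C+\mathcal Q(X))=\mu I$ remains of interest. With complex $C$ it becomes the matrix Dyson equation of random matrix theory [3, 13]. For this system positivity can replace monotonicity, and large updates have a dimension-free bound.

**Theorem 1.2.** *Let $\mathbf H$ be the space of real symmetric or of Hermitian matrices of order $n$. Let $\mathcal Q$ be a positive linear operator on $\mathbf H$, not necessarily self-adjoint or monotone, extended linearly to $\mathbf H+i\mathbf H$. Let $C\in\mathbf H+i\mathbf H$ and $K\ge2$ satisfy $\|C\|_2,\|\mathcal Q(I)\|_2\le K$ and $\operatorname{Re}C\succeq I/K$. For $0<\epsilon\le 1$, the unique solution of*

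$$X(C+\mathcal Q(X))=I,\qquad \operatorname{Re}X\succ0,$$

*can be computed within $\epsilon$ in the spectral norm by solving $O(\log^2K+\log\frac1\epsilon)$ linear systems of the form $W\Delta W+\mathcal Q(\Delta)=R$. Only $O(\log K)$ different matrices $W$ occur.*

The estimates in [14] for the usual fixed-point iteration [13] grow like a power of $K$. Logarithmic dependence on the accuracy is known for the related operator scaling problem [4]; see also [16, 21] for M-matrix scaling. We know of no earlier polylogarithmic bound for the Dyson equation at a general complex spectral parameter.

The proof of Theorem 1.1 draws on several earlier ideas. Low-rank and Schur complement parametrizations are standard, see for instance [7]. From $\ell_p$ regression we take regularizing homotopies [5], iterative refinement [2] and Lewis weights [9]. The exponent $1/5$ appears for $\ell_4$ regression in [2, 6, 15]. The acceleration is that of Monteiro and Svaiter [17], with the damping of [8] and the quartic regularization of [18]. Our contribution is a barrier function for $(\mathcal P)$ to which these tools apply. It is convex under $(\mathrm A_k)$, it has a two-sided quartic model, and it allows updates of relative size $1/\sqrt k$.

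Section 2 describes the algorithm, Section 3 studies the barrier function, and Section 4 proves Theorem 1.1. Applications are given in Section 5. Theorem 1.2 is proved in Section 6, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and the operator norms they induce, and $\|\cdot\|_2$ for the spectral norm. We set $\langle A,B\rangle_{\mathcal Q}=A\bullet\mathcal Q(B)$, $\|A\|_{\mathcal Q}^2=\langle A,A\rangle_{\mathcal Q}$ and $\omega(x)=x-1-\log x$. For a complex matrix, $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/2i$. The constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors. Arithmetic and spectral decompositions are exact.

## 2. The generic interior-point algorithm for CQSDO

We first remove the linear constraints. Put

$$\hat f(X)=f(X)+T^7\|\mathcal A(X)-b\|^2+\frac{\epsilon}{2T^2}\|X\|^2 .$$

If $X$ minimizes $\hat f$ over $X\succeq0$ within $\epsilon/2$, then $f(X)\le\hat f(X)\le f(X^*)+\epsilon$. Moreover $f(X^*)\le T^3$ and $f(X)+\frac\epsilon{2T^2}\|X\|^2\ge-T^5/2$. Hence $T^7\|\mathcal A(X)-b\|^2\le T^5$, so $X$ meets the requirements of Theorem 1.1.

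Since $(A_i)_{22}=0$, the cost matrix and the operator of $\hat f$ still satisfy $(\mathrm A_k)$, with rank bound $s+1$. It is therefore enough to solve the following *normalized problem*, where $K\ge3$ and $K=T^{O(1)}$:

> Minimize $f$ over $X\succeq0$ within $1/K$, given that $m=0$, that $(\mathrm A_k)$ holds, that $n,\|C\|\le K$, and that the eigenvalues of $\mathcal Q$ lie in $[1/K,K]$.

We work with this problem until the end of Section 4. Let $\mathcal E$ be the cone of matrices $0\oplus E_2$ with $E_2\succeq0$ of order $n-k$. By $(\mathrm A_k)$,

$$\langle X,E\rangle_{\mathcal Q}\ge0\qquad\text{for }X\succeq0,\ E\in\mathcal E. \tag{1}$$

In particular, if $E,E'\in\mathcal E$ and $E\preceq E'$, then $\langle E'+E,E'-E\rangle_{\mathcal Q}\ge0$. That is,

$$\|E\|_{\mathcal Q}\le\|E'\|_{\mathcal Q}. \tag{2}$$

**Definition 2.1.** Let $q\ge2$. A matrix $G\succeq I/K$ is *$q$-admissible* if

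$$\|E\|_{\mathcal Q}\le G\bullet E\qquad\text{for all }E\in\mathcal E, \tag{3}$$

$$|G\bullet\Delta|\le\sqrt{qk}\,\|\Delta\|_{\mathcal Q}\qquad\text{for all }\Delta\in\mathbf S^n\text{ of rank at most }2k. \tag{4}$$

Such a matrix is constructed in Lemma 3.1.

The variable of the algorithm is $w=(\Lambda,Y)$, where $\Lambda\succ0$ has order $k$ and $Y\in\mathbf R^{(n-k)\times k}$. It forms the first $k$ columns of

$$X(w)=\begin{pmatrix}\Lambda&Y^\top\\Y&Y\Lambda^{-1}Y^\top\end{pmatrix}\succeq0 .$$

For $\mu,t>0$ we define the barrier function and the proximity measure

$$F(w)=f(X(w))+t\,G\bullet X(w)-\mu\log\det\Lambda,\qquad \Psi(w;\mu,t)=\frac{F(w)-\min F}{\mu}.$$

Fix $w$ and put $R=Y\Lambda^{-1}$. For a direction $d=(\Gamma,\Xi)$ put

$$N=\Xi-R\Gamma,\qquad E=0\oplus N\Lambda^{-1}N^\top .$$

The search direction is computed from the model

$$h(d)=F'(w)[d]+|d|^2+4p(d),\qquad |d|^2:=F''(w)[d,d],\qquad p(d):=\|E\|_{\mathcal Q}^2 .$$

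**Generic algorithm for the normalized problem**

> **Input:** a $q$-admissible matrix $G$; the update parameter $\theta=1/(20\sqrt k)$; a final value $\bar t\in(0,1)$.
>
> **begin**
>
> 1. Set $t:=2K^2$, $\mu:=1/(50K^3)$, and let $w$ be the first $k$ columns of $\mu(C+tG)^{-1}$.
> 2. **While** $\mu<qt^2$ **do** $\ \mu:=\min\{(1+\theta)\mu,\ qt^2\}$; recenter.
> 3. **While** $t>\bar t$ **do** $\ \mu:=(1-\theta)\mu$; $\ t:=\sqrt{\mu/q}$; recenter.
> 4. Return $X(w)$.
>
> **end**
>
> **Recenter:** perform 210 inner iterations. Each finds $d$ with $h(d)\le\frac12\min h$ by Lemma 4.1 and sets $w:=w+d$.

The inequality $\mu\le qt^2$ holds throughout. The measure $\Psi$ is used only in the analysis. We have not tried to optimize the constants.

## 3. Properties of the barrier function

We begin with the matrix $G$. The construction is a matrix version of the Lewis weight iteration of [9].

**Lemma 3.1.** *For the normalized problem obtained from $(\mathcal P)$, a $49\rho$-admissible matrix can be computed with $O(\log^2K)$ evaluations of $\mathcal Q$ and spectral decompositions.*

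*Proof.* For every $\Delta\in\mathbf S^n$ we have $|\operatorname{Tr}\Delta|/K\le\sqrt{nK}\,\|\Delta\|_{\mathcal Q}/K\le\|\Delta\|_{\mathcal Q}$. So $G=I/K$ works when $k=n$.

Let $k<n$ and $\Phi(M)=\mathcal Q(0\oplus M)_{22}$. This operator is self-adjoint and positive, and $\Phi(I)\preceq K^{3/2}I$. If $x$ is a unit vector and $M\succeq\lambda xx^\top$ with $\lambda>0$, then

$$x^\top\Phi(M)x\ge\lambda\,xx^\top\bullet\Phi(xx^\top)\ge\lambda/K. \tag{5}$$

Thus $\Phi$ preserves positive definiteness.

The positive definite cone is complete in the Thompson metric $d_T(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_2$. In this metric $\Phi$ is nonexpansive and inversion is an isometry. By the Löwner–Heinz inequality, $A\mapsto A^{1-\alpha}$ has Lipschitz constant $1-\alpha$ for $0<\alpha<1$. Take $\alpha=1/(16\log K)$. Then $M\mapsto\Phi(M)^{\alpha-1}$ is a contraction, with a fixed point $M_*$.

By (5), the largest eigenvalue $\lambda$ of $M_*$ satisfies $\lambda^{-1/(1-\alpha)}\ge\lambda/K$, so $\lambda\le\sqrt K$. Hence $\Phi(M_*)\preceq K^2I$ and $M_*\succeq K^{-2}I$. Therefore $d_T(M_*,I)\le2\log K$ and

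$$d_T(\Phi(M_*),M_*^{-1})=\tfrac{\alpha}{1-\alpha}\,d_T(M_*,I)\le\tfrac14 .$$

Starting from $I$, we reach a matrix $M$ with $d_T(M,M_*)\le\frac18$ in $O(\log^2K)$ iterations. Then $d_T(\Phi(M),M^{-1})\le\frac12$, and so

$$\tfrac12M^{-1}\preceq\Phi(M)\preceq2M^{-1}. \tag{6}$$

Set $G=2\mathcal Q(0\oplus M)+I/K$. By (1) and self-adjointness, $G\succeq I/K$.

Let $E=0\oplus E_2\in\mathcal E$. We have $E_2\preceq(M^{-1}\bullet E_2)M$. Positivity and (6) give

$$\|E\|_{\mathcal Q}^2\le(M^{-1}\bullet E_2)(\Phi(M)\bullet E_2)\le2(\Phi(M)\bullet E_2)^2 ,$$

which proves (3).

For (4), consider the self-adjoint positive operator $U\mapsto M^{1/2}\Phi(M^{1/2}UM^{1/2})M^{1/2}$. By (6), its value at $I$ is at most $2I$. It therefore increases spectral norms by a factor of at most 2, so its eigenvalues are at most 2. This means that

$$\|0\oplus M^{1/2}UM^{1/2}\|_{\mathcal Q}^2\le2\|U\|^2 .$$

Let $\Delta$ have rank at most $2k$, and let $U$ be the orthogonal projector onto the range of $M^{1/2}\mathcal Q(\Delta)_{22}M^{1/2}$. Its rank is at most $\min\{n,2k(s+1)\}\le4k\rho$. Hence

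$$|\mathcal Q(0\oplus M)\bullet\Delta|=|\langle0\oplus M^{1/2}UM^{1/2},\Delta\rangle_{\mathcal Q}|\le\sqrt{8k\rho}\,\|\Delta\|_{\mathcal Q}.$$

Since $2\sqrt{8k\rho}+1\le7\sqrt{k\rho}$, inequality (4) holds with $q=49\rho$. ∎

Next we expand $F$. Fix $w$ and $d=(\Gamma,\Xi)$ with $\Lambda+\Gamma\succ0$. Write $X=X(w)$ and $S=C+tG+\mathcal Q(X)$, and let $\gamma\in\mathbf R^k$ list the eigenvalues of $\Lambda^{-1}\Gamma$. From $Y+\Xi=R(\Lambda+\Gamma)+N$ we obtain

$$X(w+d)=X+J+\tilde E,$$

where

$$J=\begin{pmatrix}\Gamma&\Xi^\top\\ \Xi&R\Gamma R^\top+NR^\top+RN^\top\end{pmatrix},\qquad \tilde E=0\oplus N(\Lambda+\Gamma)^{-1}N^\top .$$

The matrix $J$ is linear in $d$, and $\tilde E\in\mathcal E$ is of second order. Consequently the remainder $D(d):=F(w+d)-F(w)-F'(w)[d]$ is exactly

$$D(d)=S\bullet\tilde E+\tfrac12\|J+\tilde E\|_{\mathcal Q}^2+\mu\sum_{i=1}^k\omega(1+\gamma_i), \tag{7}$$

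and

$$|d|^2=2S\bullet E+\|J\|_{\mathcal Q}^2+\mu\|\gamma\|^2. \tag{8}$$

Each of the three summands of $S$ has a positive semidefinite $(2,2)$ block. So all terms in (7) and (8) are nonnegative, $F$ is strictly convex, and $|\cdot|$ is a Euclidean norm. Since $F$ tends to infinity at the boundary and at infinity, it has a unique minimizer $w_c=(\Lambda_c,Y_c)$. Applying (7) at $w_c$ gives

$$F(w)-F(w_c)\ge\tfrac12\|X(w)-X(w_c)\|_{\mathcal Q}^2+\mu\sum_{i=1}^k\omega(x_i), \tag{9}$$

where the $x_i$ are the eigenvalues of $\Lambda_c^{-1}\Lambda$.

The next lemma is the main estimate. It restricts only the change in the $k\times k$ block $\Lambda$, and places no restriction on $\Xi$.

**Lemma 3.2.** *The function $p$ is a convex quartic form with $p(d)\le|d|^4/(4t^2)$. If $\|\gamma\|\le\frac12$, then*

$$\tfrac1{64}\big(|d|^2+p(d)\big)\le D(d)\le|d|^2+4p(d). \tag{10}$$

*Proof.* The matrix $E=E(d)$ is quadratic in $d$. Write $E(d+ue)=E(d)+uE'+u^2E(e)$. The coefficient of $u^2$ in $p(d+ue)$ is $\|E'\|_{\mathcal Q}^2+2\langle E(d),E(e)\rangle_{\mathcal Q}$. It is nonnegative by (1), so $p$ is convex. By (3) and (8),

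$$\sqrt{p(d)}\le G\bullet E\le S\bullet E/t\le|d|^2/(2t).$$

Now let $\|\gamma\|\le\frac12$. Then $\frac23E\preceq\tilde E\preceq2E$ and $\gamma_i^2/3\le\omega(1+\gamma_i)\le\gamma_i^2$. By (2),

$$\tfrac12\|J+\tilde E\|_{\mathcal Q}^2\le\|J\|_{\mathcal Q}^2+4p(d).$$

The upper bound follows from (7) and (8).

For the lower bound we must rule out cancellation between $J$ and $\tilde E$. Since $(\Lambda+\Gamma/2)^{-1}\preceq\frac65(\Lambda+\Gamma)^{-1}$, we have

$$X+\tfrac12J+\tfrac3{10}\tilde E\succeq X(w+d/2)\succeq0 .$$

Pair this matrix with $\tilde E$, and use (1) and $\langle X,\tilde E\rangle_{\mathcal Q}\le S\bullet\tilde E$. This gives

$$\tfrac15\|\tilde E\|_{\mathcal Q}^2\le S\bullet\tilde E+\tfrac12\langle J+\tilde E,\tilde E\rangle_{\mathcal Q}\le S\bullet\tilde E+\tfrac58\|J+\tilde E\|_{\mathcal Q}^2+\tfrac1{10}\|\tilde E\|_{\mathcal Q}^2 .$$

Thus $\|\tilde E\|_{\mathcal Q}^2\le\frac{25}2D(d)$. It follows that

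$$\|J\|_{\mathcal Q}^2\le2\|J+\tilde E\|_{\mathcal Q}^2+2\|\tilde E\|_{\mathcal Q}^2\le29D(d),\qquad p(d)\le\tfrac94\|\tilde E\|_{\mathcal Q}^2\le29D(d).$$

Also $2S\bullet E+\mu\|\gamma\|^2\le3D(d)$. Adding these three estimates proves the lower bound. ∎

## 4. Iteration bound of the algorithm

We need a method for minimizing the model. The following lemma adapts [6, 8, 17, 18]. We prove it in full in order to count the linear systems.

**Lemma 4.1.** *On a Euclidean space with norm $|\cdot|$, let $r(x)=\ell(x)+\frac12|x|^2+P(x)$. Suppose that $\ell$ is linear and that $P$ is a convex quartic form with $P(x)\le\frac\kappa4|x|^4$. Let $r^*=\min r$, and assume that $\kappa|r^*|\le q$, where $\kappa>0$ and $q\ge2$ are known. Then a point $x$ with $r(x)\le r^*/2$ can be found with $O(q^{1/5}\log q)$ gradient evaluations and positive definite Newton systems. The matrix of each system is a Hessian of $P$, plus a multiple of the identity, plus a term of rank at most one.*

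*Proof.* Let $x^*$ minimize $r$. Put $\lambda=q^{2/5}$ and $\alpha=1/(3\sqrt\lambda)$, and start from $x=v=0$. In each round, set $y=(x+\alpha v)/(1+\alpha)$ and find $z$ with

$$|\nabla\phi(z)|\le\tfrac12|z|,\qquad\text{where}\quad \phi(z)=r(y+z)+\tfrac\lambda2|z|^2+\tfrac\kappa4|z|^4. \tag{11}$$

Define

$$u=y+z,\quad g=\nabla r(u),\quad \beta=\frac{\lambda}{\lambda+\kappa|z|^2},\quad \xi=\alpha\beta,\quad\zeta=\xi+\beta(1-\xi)\le1,$$

and update

$$x^+=(1-\zeta)x+\zeta u,\qquad v^+=(1-\xi)v+\xi(u-g).$$

*The number of rounds.* Let $V=r(x)-r^*+\frac12|v-x^*|^2$. Strong convexity shows that $V\le2|r^*|$ initially, and that

$$\tfrac12|u-g-x^*|^2\le r^*-r(u)+\tfrac12|g|^2.$$

Insert this into the identity

$$|v^+-x^*|^2=(1-\xi)|v-x^*|^2+\xi|u-g-x^*|^2-\xi(1-\xi)|v-u+g|^2 .$$

After dropping the term in $|v-u|^2$ we get

$$\tfrac12|v^+-x^*|^2\le\tfrac{1-\xi}2|v-x^*|^2-\xi(r(u)-r^*)+\xi(1-\xi)\langle g,u-v\rangle+\tfrac{\xi^2}2|g|^2 .$$

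Convexity, with $r(u)\le r(x)+\langle g,u-x\rangle$, gives

$$r(x^+)-r^*\le(1-\xi)(r(x)-r^*)+\xi(r(u)-r^*)+\beta(1-\xi)\langle g,u-x\rangle .$$

Add the two inequalities and use $(u-x)+\alpha(u-v)=(1+\alpha)z$:

$$V^+\le(1-\xi)V+\beta(1-\xi)(1+\alpha)\langle g,z\rangle+\tfrac{\xi^2}2|g|^2 .$$

Since $\nabla\phi(z)=g+(\lambda/\beta)z$, condition (11) implies $\beta\langle g,z\rangle\le-\frac\lambda2|z|^2$ and $\beta|g|\le\frac32\lambda|z|$. Also $(1-\xi)(1+\alpha)\ge\frac89$. Therefore

$$V^+\le(1-\xi)V-\big(\tfrac49-\tfrac18\big)\lambda|z|^2\le(1-\xi)V-\tfrac\lambda4|z|^2 .$$

A round with $\beta<\frac12$ has $|z|^2>\lambda/\kappa$, so there are at most $8\kappa|r^*|/\lambda^2\le8q^{1/5}$ such rounds. Every other round has $\xi\ge1/(6q^{1/5})$. After $\lceil20q^{1/5}\rceil$ rounds, $V\le2e^{-2}|r^*|\le|r^*|/2$, as required.

*The cost of (11).* Write the remainder $D_\phi(e)=\phi(z+e)-\phi(z)-\langle\nabla\phi(z),e\rangle$ as $\phi_2+\phi_3+\phi_4$, with $\phi_j$ homogeneous of degree $j$ in $e$. Convexity along the line $z+\mathbf Re$ gives $\phi_3^2\le\frac83\phi_2\phi_4$, so $|\phi_3|\le\frac56(\phi_2+\phi_4)$. Since $P\ge0$, we have $\frac\kappa4|e|^4\le\phi_4\le\frac\kappa2|e|^4$. Hence

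$$\tfrac1{24}\big(\phi''(z)[e,e]+\kappa|e|^4\big)\le D_\phi(e)\le\phi''(z)[e,e]+\kappa|e|^4. \tag{12}$$

Let $z^*$ minimize $\phi$. We maintain an upper bound $\eta$ for the gap $a=\phi(z)-\phi(z^*)$. Initially $z=0$ and $\eta=\frac12|\nabla\phi(0)|^2$. If $\eta=0$, then (11) already holds.

In each step, solve $Be_0=-\nabla\phi(z)$ with $B=\phi''(z)+\sqrt{\kappa\eta}\,I$, and put $\delta=\langle Be_0,e_0\rangle^{1/2}$. Suppose that $a\ge\eta/2$. For $e=z^*-z$ we have $-\langle\nabla\phi(z),e\rangle=a+D_\phi(e)$ and, by (12),

$$\langle Be,e\rangle\le\phi''(z)[e,e]+\kappa|e|^4+\eta/4\le24\,(a+D_\phi(e)).$$

The Cauchy–Schwarz inequality then gives $\delta^2\ge a/24\ge\eta/48$.

So if $\delta<\sqrt\eta/7$, then $a<\eta/2$, and we keep $z$. Otherwise we add $\sqrt\eta\,e_0/(14\delta)$ to $z$. By (12), this lowers $\phi$ by at least

$$\frac\eta{98}-\frac\eta{196}-\frac\eta{196^2}\ge\frac\eta{200}.$$

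In both cases $\eta$ can be replaced by $\frac{199}{200}\eta$.

The bound $V\le2|r^*|$ gives $|y-x^*|\le2|r^*|^{1/2}$ and $|y|\le4|r^*|^{1/2}$. The inequality $\phi(z^*)\le\phi(x^*-y)$ gives $|z^*|\le|y-x^*|$. Moreover $P''(x)\preceq8\kappa|x|^2I$, as follows from $P''(x)[e,e]\le P(x+e)+P(x-e)$ with $|e|=|x|$. Thus $\phi''\preceq\Theta I$ on the ball $|z|\le2|z^*|$, where $1\le\Theta=O(q)$.

In particular $|\nabla\phi(0)|\le\Theta|z^*|$. After $O(\log q)$ steps we have $|z-z^*|\le\sqrt{2\eta}\le|z^*|/(4\Theta)$. Then $|\nabla\phi(z)|\le|z^*|/4\le|z|/2$, which is (11). ∎

**Proposition 4.2.** *Let $G$ be $q$-admissible, and let $\bar t=(qK)^{-c}$ for a sufficiently large absolute constant $c$. Then the generic algorithm solves the normalized problem with*

$$O\big(\sqrt k\,q^{1/5}\log q\,\log(qK)\big)$$

*positive definite Newton systems, each with at most $nk$ unknowns.*

*Proof.* We show that $\Psi\le\frac1{20}$ after each parameter update and $\Psi\le\frac1{100}$ after each recentering.

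**Step 1. Decrease in an inner iteration.** Assume $\Psi\le\frac1{20}$. We claim that $h(d)\le0$ implies $|d|^2\le\mu/4$. Otherwise, by convexity, we can shorten $d$ so that $h(d)\le0$ and $|d|^2=\mu/4$. By (8), Lemma 3.2 applies to $d/2$, and

$$F(w+d/2)-F(w)\le h(d/2)\le\tfrac12h(d)-\tfrac14|d|^2\le-\mu/16 .$$

This contradicts $\Psi\le\frac1{20}$. So every $d$ with $h(d)\le0$ has $\|\gamma\|\le\frac12$ and $F(w+d)\le F(w)+h(d)$. In particular $\min h\ge-\mu\Psi$.

Now take $d=w_c-w$. In (9) we have $x_i=1/(1+\gamma_i)$, and

$$\omega(x_i)=\int_0^{\gamma_i}\frac{u\,du}{(1+u)^2}\ge\tfrac29\min\{\gamma_i^2,\tfrac14\}.$$

Hence $\sum_i\min\{\gamma_i^2,\frac14\}\le\frac9{40}<\frac14$, and so $\|\gamma\|\le\frac12$. By (10),

$$h(d/64)\le\tfrac1{64}\Big(F'(w)[d]+\tfrac1{64}\big(|d|^2+p(d)\big)\Big)\le\tfrac1{64}\big(F(w_c)-F(w)\big)=-\frac{\mu\Psi}{64}.$$

An inner iteration therefore multiplies $\Psi$ by at most $\frac{127}{128}$. After 210 inner iterations, $\Psi\le\frac1{100}$.

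**Step 2. Cost of an inner iteration.** Apply Lemma 4.1 to $r=h/2$, with $P=2p$ and $\kappa=2/t^2$. Lemma 3.2 gives the hypotheses on $P$, and Step 1 gives $\kappa|r^*|\le\mu/(20t^2)\le q$. A gradient for the norm $|\cdot|$ costs one system with matrix $F''(w)$. So an inner iteration uses $O(q^{1/5}\log q)$ systems in the space of directions $d$, whose dimension is at most $nk$.

**Step 3. Effect of an update.** Every update $(\mu,t)\to(\mu',t')$ in the algorithm satisfies

$$|\mu'-\mu|\le\theta\mu,\qquad q(t'-t)^2\le\theta^2\mu .$$

Up to a constant, the new barrier function is $F+\pi$, where, with $x_i$ as in (9),

$$\pi(w)=(t'-t)\,G\bullet\Delta-(\mu'-\mu)\sum_i\log x_i,\qquad\Delta=X(w)-X(w_c).$$

The matrix $\Delta$ has rank at most $2k$. By (4), the first term is at most $\frac14\|\Delta\|_{\mathcal Q}^2+\theta^2k\mu$ in absolute value. For $a>-1$,

$$\max_{x>0}\big(a\log x-\omega(x)\big)=(1+a)\log(1+a)-a\le a^2 .$$

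Taking $a=\pm2\theta$ gives $\theta|\log x|\le\frac12\omega(x)+2\theta^2$. By (9), at every point $w$,

$$|\pi(w)|\le\tfrac12\big(F(w)-F(w_c)\big)+3\theta^2k\mu .$$

Hence $\min(F+\pi)\ge F(w_c)-3\theta^2k\mu$. If $\Psi(w;\mu,t)\le\frac1{100}$, we conclude that

$$\mu'\Psi(w;\mu',t')\le\tfrac32\cdot\tfrac\mu{100}+6\theta^2k\mu=\tfrac{3\mu}{100}\le\tfrac{\mu'}{20}.$$

**Step 4. The starting point.** Initially $\bar C:=C+tG\succeq I$. Let $\Sigma=\bar C_{11}-\bar C_{12}\bar C_{22}^{-1}\bar C_{21}$. The function $\bar C\bullet X(w)-\mu\log\det\Lambda$ is minimized at $R=-\bar C_{22}^{-1}\bar C_{21}$ and $\Lambda=\mu\Sigma^{-1}$. This is the starting point of the algorithm, and there $\|X(w)\|\le\bar C\bullet X(w)=k\mu$.

The function $F$ is obtained by adding $\frac12\|X(w)\|_{\mathcal Q}^2\ge0$. So initially $\Psi\le\frac12Kk^2\mu\le\frac1{100}$. Steps 1 and 3 now give the claimed bounds on $\Psi$ by induction.

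**Step 5. The final accuracy.** Put $f_t(X)=f(X)+tG\bullet X$. Every $X\succ0$ has the form $X(w)+E$ with $E\in\mathcal E$, and then

$$f_t(X)=f_t(X(w))+S\bullet E+\tfrac12\|E\|_{\mathcal Q}^2\ge f_t(X(w)).$$

Thus $\inf_wf_t(X(w))=\min_{X\succeq0}f_t(X)$. The function $f_t(X(w))$ is convex, by (7) with $\mu=0$. Its derivative at $w_c$ in the direction $(\Gamma,\Xi)$ is $\mu\Lambda_c^{-1}\bullet\Gamma$. Hence $f_t(X(w))\ge f_t(X(w_c))-k\mu$ for all $w$.

Let $\hat X$ solve the normalized problem exactly. We obtain

$$f(X(w_c))\le f(\hat X)+tG\bullet\hat X+k\mu .$$

At termination $\mu=qt^2$ and $t\le1$. The norms of $G$, $\hat X$ and $X(w_c)$ are $(qK)^{O(1)}$, by (4) and the strong convexity of $f$. By (9), the returned matrix satisfies $\|X(w)-X(w_c)\|_{\mathcal Q}^2\le\mu/50$. Therefore $f(X(w))-f(\hat X)\le t\,(qK)^{O(1)}$, which is at most $1/K$ when $c$ is large.

**Step 6. The total count.** Each of the two loops makes $O(\sqrt k\log(qK))$ updates. Multiplying by the cost in Step 2 proves the proposition. ∎

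Theorem 1.1 follows from the normalization in Section 2, Lemma 3.1, and Proposition 4.2 with $q=49\rho$. ∎

**Remark 4.3.** The matrix of each Newton system can be applied to a vector with $O(1)$ evaluations of the normalized operator $\mathcal Q$ and $O(n^2k)$ further operations. So a system can be formed and solved with $O(nk)$ evaluations and $O(n^3k^3)$ operations. For comparison, the Nesterov–Todd system in [12] has $\Theta(n^2)$ unknowns, and its dense factorization takes $O(n^6)$ operations.

## 5. Applications

**Problem 1. Positive operators.** The first consequence replaces $n$ by the rank of an optimal solution.

**Corollary 5.1.** *Let $m=0$. Let $\mathcal Q$ be self-adjoint, monotone and positive, with $\operatorname{rank}\mathcal Q(xx^\top)\le s$ for all $x$. Suppose that $(\mathcal P)$ has an optimal solution $X^*$ of rank $r$, and let $T$ be as in Theorem 1.1. Then an $\epsilon$-optimal $X\succeq0$ can be found with $O(\sqrt r\,s^{7/10}\log(2s)\log T)$ Newton systems. The value of $r$ need not be known.*

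*Proof.* Let $k$ be the number of negative eigenvalues of $C$. If $k=0$, then $X=0$ is optimal. Otherwise $(\mathrm A_k)$ holds in an eigenbasis of $C$. Optimality gives $C+\mathcal Q(X^*)\succeq0$, and $\mathcal Q(X^*)$ has rank at most $rs$. Thus $k\le rs$, and Theorem 1.1 applies with $\rho\le s$. ∎

When $s$ is large, the bound $\tilde O(n^{1/5}k^{3/10})$ still holds. An example is trace-regularized regression with positive semidefinite measurements $B_j$,

$$\min_{X\succeq0}\ \tfrac12\sum_j(B_j\bullet X-c_j)^2+\tau\operatorname{Tr}X .$$

Here $k$ is the number of eigenvalues of $\sum_jc_jB_j$ that exceed $\tau$.

**Problem 2. Operators with a positive inverse.** These are the semidefinite counterparts of M-matrices. They include the Lyapunov operators $HX+XH$ with $H\succ0$, whose inverse is $Z\mapsto\int_0^\infty e^{-uH}Ze^{-uH}du$. They also include the Stein operators $X-\Phi(X)$ with $\Phi$ self-adjoint, positive and of norm less than 1.

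**Corollary 5.2.** *Let $m=0$, and let $\mathcal Q$ be self-adjoint and positive definite with $\mathcal Q^{-1}$ positive. Suppose that the unconstrained minimizer $X^0=-\mathcal Q^{-1}(C)$ has $k\ge1$ negative eigenvalues. Let $T\ge2$ bound $n$, $1/\epsilon$, $\|C\|$, $\|\mathcal Q\|$ and $\|\mathcal Q^{-1}\|$. Then $X\succeq0$ with $\|X-X^*\|\le\epsilon$ can be found with $O(n^{1/5}k^{3/10}\log(2n/k)\log T)$ Newton systems formed from $\mathcal Q^{-1}$.*

*Proof.* Consider the dual problem

$$\min_{Z\succeq0}\ X^0\bullet Z+\tfrac12Z\bullet\mathcal Q^{-1}(Z). \tag{13}$$

It satisfies $(\mathrm A_k)$. Its optimality conditions show that its solution $Z^*$ satisfies $X^*=X^0+\mathcal Q^{-1}(Z^*)$, and $\|Z^*\|=T^{O(1)}$ by strong convexity.

If $Z$ is $\delta$-optimal for (13), then

$$\|X^0+\mathcal Q^{-1}(Z)-X^*\|_{\mathcal Q}^2=\|Z-Z^*\|_{\mathcal Q^{-1}}^2\le2\delta .$$

Apply Theorem 1.1 with $\delta=1/(2T^3)$, and project $X^0+\mathcal Q^{-1}(Z)$ onto the semidefinite cone in the Frobenius norm. ∎

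For Lyapunov operators the power of $n$ disappears. This case is the semidefinite Procrustes problem, for which the rate of the fast gradient method of [11] depends polynomially on the condition number.

**Corollary 5.3.** *Consider $\min_{X\succeq0}\|AX-B\|^2$, where $A,B\in\mathbf R^{n\times n}$ and $A$ is nonsingular. Suppose that the minimizer over $\mathbf S^n$ has $k\ge1$ negative eigenvalues. Let $T\ge2$ bound $n$, $1/\epsilon$, $\|A\|$, $\|A^{-1}\|$ and $\|B\|$, and put $L=\log T$. Then $X\succeq0$ with $\|X-X^*\|\le\epsilon$ can be found with $O(\sqrt k\,L^{6/5}\log(2+L))$ Newton systems and $O(1)$ spectral decompositions. Each system costs $O(n^3k^3)$ operations.*

*Proof.* Here $\mathcal Q(X)=HX+XH$ with $H=A^\top A$. Problem (13) is normalized with $K=T^{O(1)}$. We show that $G=H^{-1/2}$ is $O(L)$-admissible for it.

Take a basis in which $H=\operatorname{diag}(h_i)$, and put $\bar\Delta=H^{-1/4}\Delta H^{-1/4}$. Then $G\bullet\Delta=\operatorname{Tr}\bar\Delta$ and

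$$\|\Delta\|_{\mathcal Q^{-1}}^2=\sum_{i,j}\frac{\sqrt{h_ih_j}}{h_i+h_j}\,\bar\Delta_{ij}^2\le\|\bar\Delta\|^2 .$$

This proves (3) for every $E\succeq0$.

Divide the indices into $l\le1+4\log_2T$ classes, so that the $h_i$ in each class differ by a factor of at most 2. Inside a class, the weights in the last sum exceed $\frac13$. If $\Delta$ has rank at most $2k$, then so does each of the $l$ diagonal blocks $\bar\Delta^{(j)}$. Hence

$$|\operatorname{Tr}\bar\Delta|\le\sqrt{2k}\sum_{j=1}^l\|\bar\Delta^{(j)}\|\le\sqrt{6kl}\,\|\Delta\|_{\mathcal Q^{-1}} .$$

So (4) holds with $q=6l$. Apply Proposition 4.2, and recover $X$ as in Corollary 5.2.

In the eigenbasis of $H$, an evaluation of $\mathcal Q^{-1}$ costs $O(n^2)$ operations. A basis for $(\mathrm A_k)$ is reached by $k$ Householder reflections, which cost $O(n^2k)$ per evaluation. The operation count follows from Remark 4.3. ∎

**Comment.** The two ends of the range in Theorem 1.1 agree with known bounds. For $k=n$ the class contains all of CQSDO and the exponent is $1/2$. For $k=1$ it contains $\ell_4$ regression in $n-1$ unknowns: minimize $\sum_j(u_j^\top Xu_j)^2$ subject to $X_{11}=1$ and $X\succeq0$. The exponent $1/5$ matches that of [15], which is the best known to us for this problem.

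## 6. Large updates for the centering system

We now prove Theorem 1.2. In this section all norms are spectral norms. Positivity gives $\|\mathcal Q(Y)\|_2\le2K\|Y\|_2$ on $\mathbf H+i\mathbf H$.

We use the Earle–Hamilton theorem [10]: a holomorphic map from a bounded domain in $\mathbf C^N$ into a compact subset of that domain has a unique fixed point, and all its orbits converge to this point. The existence argument below is that of [13].

**Lemma 6.1.** *Let $B\in\mathbf H+i\mathbf H$ with $\operatorname{Re}B\succeq\sigma I$ and $\sigma>0$. The equation $X^{-1}=B+\mathcal Q(X)$ has a unique solution $X=\mathcal M(B)$ with $\operatorname{Re}X\succ0$, and $\|\mathcal M(B)\|_2\le1/\sigma$. The map $\mathcal M$ is holomorphic. The operator $\mathcal J(\Delta)=X^{-1}\Delta X^{-1}+\mathcal Q(\Delta)$ is invertible.*

*Proof.* If $\operatorname{Re}Y\succeq\sigma I$, then

$$\|Y^{-1}\|_2\le1/\sigma,\qquad \operatorname{Re}Y^{-1}=(Y^{-1})^*(\operatorname{Re}Y)Y^{-1}\succeq\sigma\|Y\|_2^{-2}I. \tag{14}$$

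Hence $X\mapsto(B+\mathcal Q(X))^{-1}$ sends the domain $\{\operatorname{Re}X\succ0,\ \|X\|_2<1+1/\sigma\}$ into a compact subset of itself. Every solution lies in this domain. This gives existence, uniqueness and the norm bound.

The iterates started at $I$ are holomorphic in $B$ and locally uniformly bounded, so their limit is holomorphic. Differentiating the equation gives $\mathcal J(\mathcal M'(B)[\Delta])=-\Delta$ for all $\Delta$. Thus $\mathcal J$ is onto, and so invertible. ∎

*Proof of Theorem 1.2.* Put $C(\nu)=\nu\operatorname{Re}C+i\operatorname{Im}C$. We follow $\mathcal M(C(\nu))$, halving $\nu$ until $\nu=1$. When $\operatorname{Im}C=0$, the matrix $\mathcal M(C(\nu))/\nu$ is the $\mu$-center for $\mu=\nu^{-2}$, so each update multiplies $\mu$ by 4.

Write $B_X=X^{-1}-\mathcal Q(X)$. Call $X$ *$\nu$-centered* if

$$\operatorname{Re}X\succ0\qquad\text{and}\qquad\|B_X-C(\nu)\|_2\le1/(20K).$$

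Let $\nu_0$ be the least power of 2 with $\nu_0\ge40K^3$. By (14), $C(\nu_0)^{-1}$ is $\nu_0$-centered.

Suppose that $X$ is $\nu$-centered, where $2\le\nu\le\nu_0$. For complex $u$ put

$$B(u)=(1-u)B_X+u\,C(\nu/2)=C\big(\nu(1-u/2)\big)+(1-u)\big(B_X-C(\nu)\big).$$

On the disk $|u|\le\frac32$ we have

$$\operatorname{Re}B(u)\succeq\Big(\frac\nu4-\frac18\Big)\frac IK\succeq\frac I{4K}.$$

By Lemma 6.1, $X(u)=\mathcal M(B(u))=\sum_jX_ju^j$ is holomorphic and bounded by $4K$ on this disk, and $X_0=X$. Cauchy's estimate gives

$$\Big\|\mathcal M(C(\nu/2))-\sum_{j=0}^rX_j\Big\|_2\le8K(2/3)^r. \tag{15}$$

To compute the $X_j$, write $B(u)+\mathcal Q(X(u))=\sum_jZ_ju^j$. Then $Z_0=X^{-1}$, $Z_1=C(\nu/2)-B_X+\mathcal Q(X_1)$, and $Z_j=\mathcal Q(X_j)$ for $j\ge2$. The product of the two series is $I$, so

$$\mathcal J(X_1)=B_X-C(\nu/2),\qquad\mathcal J(X_j)=-Z_0\sum_{l=1}^{j-1}X_lZ_{j-l}\quad(j\ge2).$$

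Thus the sum in (15) requires $r$ systems with the same operator $\mathcal J$.

The matrix $X'=\mathcal M(C(\nu/2))$ satisfies $\|X'^{-1}\|_2\le K^{O(1)}$ by its equation, and $\operatorname{Re}X'\succeq K^{-O(1)}I$ by (14). Hence every matrix of $\mathbf H+i\mathbf H$ within $K^{-c}$ of $X'$ is $(\nu/2)$-centered, for a large absolute constant $c$. By (15), the order $r=O(\log K)$ suffices for each update.

There are $O(\log K)$ updates. In the last one we take $r=O(\log(K/\epsilon))$. ∎

The matrix Dyson equation is $-M^{-1}=zI-A+\mathcal Q(M)$ with $\operatorname{Im}M\succ0$, where $A\in\mathbf H$ and $\operatorname{Im}z>0$. It corresponds to $M=iX$ and $C=i(A-zI)$. So for bounded $\|A\|_2$, $|z|$ and $\|\mathcal Q(I)\|_2$, it is solved with $O(\log^2(2+1/\operatorname{Im}z)+\log(1/\epsilon))$ linear systems in every dimension.

## 7. Conclusion

Under condition $(\mathrm A_k)$, the factor $\sqrt n$ in the iteration bound for CQSDO can be replaced, up to logarithms, by $\sqrt k\,\min\{s,n/k\}^{1/5}$. At the same time the Newton systems shrink to at most $nk$ unknowns. For the nonsingular Procrustes problem, the number of Newton systems depends on $n$ only through logarithms once $k$ is fixed. For the centering system of Theorem 1.2 it does not depend on $n$ at all.

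These are worst-case bounds in exact arithmetic, and we have not tested the algorithms numerically. Two questions remain open. The first is whether $n^{1/5}k^{3/10}$ can be improved to $n^{1/5}+\sqrt k$. The second is whether a similar gain is possible under the diagonal constraints of the nearest correlation matrix problem, which satisfy $(\mathrm A_k)$ only for $k=n$.
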